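\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\tf}{\widetilde f}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Acceleration and Finite Length of the Smoothing Proximal Gradient Algorithm without Restart for Definable Nonsmooth DC Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
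\maketitle

\begin{abstract}
We study the smoothing proximal gradient algorithm with extrapolation (SPGE) of Zhang, Yang, Li and Zhang on level bounded difference-of-convex (DC) problems whose data and convex smoothing function are definable in an o-minimal structure. This class contains the capped-$l_1$ relaxations of sparse $l_1$ regression and of censored regression on a bounded box. The algorithm is run without restart. Its extrapolation coefficients are $1-\alpha/k+o(1/k)$ with $\alpha>3/2$, which covers FISTA and s-FISTA, and its smoothing parameters are $\mu_k=c/((k+2)\ln^\gamma(k+2))$. For $\gamma>1$, we prove that the iterates have finite length and converge to a lifted stationary point $\bar x$. For semialgebraic data, moreover, $\F(x^k)-\F(\bar x)\le C\mu_k=o(1/k)$, where $C$ depends on the problem and the run. Thus the accelerated order of convex smoothing holds asymptotically for these nonconvex problems, whatever their \L ojasiewicz exponent. Examples show that coefficients bounded away from $1$ cannot guarantee $O(k^{-r})$ for any $r>1/2$, and that the threshold $3/2$ cannot be lowered. The proof rests on a strengthening of the Kurdyka--\L ojasiewicz inequality, in which the inequality is certified by a vector field with an explicit Lipschitz constant.
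\end{abstract}

\section{Introduction}

This paper is concerned with the nonsmooth and nonconvex problem
\begin{equation}\label{P}
\min_{x\in\cX}\ \F(x):=f(x)+g(x)-h(x),
\end{equation}
where $f,g,h:\R^n\to\R$ are convex and $\cX$ is a closed convex set with nonempty interior. None of the three functions needs to be smooth. We use $f$ through a smoothing function, $g$ through its proximal mapping on $\cX$, and $h$ through subgradients. The guiding example is the capped-$l_1$ relaxation of the $l_0$ regularization problem \cite{BC},
\begin{equation}\label{cap}
\min_{x\in\cX}\ f(x)+\lambda\sum_{i=1}^n\min\{1,|x_i|/v\},\qquad \lambda,v>0,
\end{equation}
for which $g(x)=\frac\lambda v\|x\|_1$ and $h(x)=\lambda\sum_i\max\{0,\,x_i/v-1,\,-x_i/v-1\}$.

For convex problems, the effect of combining smoothing with extrapolation is well understood. Nesterov \cite{Nes} improved the order of the objective error from $1/\sqrt k$ to $1/k$. Versions of FISTA \cite{BT} with a decreasing smoothing parameter were developed in \cite{TD,Bian}, the latter under the name s-FISTA. Wu and Bian \cite{WB} took smoothing parameters of order $1/(k\ln^\gamma k)$ with $\gamma\in(1/2,1]$, and proved the rate $o(\ln^\gamma k/k)$ and the convergence of the iterates. A rate of order $\ln k/k$ is also known for hard thresholding applied to the $l_0$ problem with a convex loss \cite{WBX}, a problem that is convex once the support is fixed.

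Less is known for \eqref{P}. Bian and Chen \cite{BC} introduced the smoothing proximal gradient (SPG) algorithm for \eqref{cap} with a small cap $v$, and obtained objective rates $o(k^{-r})$ with $r<1/2$. For smooth $f$, Wen, Chen and Pong \cite{WCP} added extrapolation to the proximal DC algorithm, with coefficients satisfying $\sup_k\beta_k<1$. Stationarity rates for variable smoothing on weakly convex problems are given in \cite{BW}. The convergence of the whole sequence is delicate when the smoothing parameter vanishes. Tao \cite{Tao1} found counterexamples for full-splitting methods, and positive results under Kurdyka--\L ojasiewicz (K-L) hypotheses were obtained recently in \cite{Tao2,XLP}.

Our starting point is the SPGE algorithm of Zhang, Yang, Li and Zhang \cite{ZYLZ}, which was designed to accelerate SPG on \eqref{cap}. It is much faster than SPG in their experiments. Their analysis, however, needs $\sup_k\beta_k<1$, so that the s-FISTA coefficients have to be restarted, and the order of their residual bound is the same as for $\beta_k=0$. They also state that the iterates have finite length. The argument given there uses a positive lower bound on a partial derivative of the smoothed loss which does not follow from the hypotheses, and we do not rely on it. Two questions remain. Does extrapolation improve the order of convergence on nonconvex problems? If so, can the iterates still have finite length?

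We answer both questions affirmatively for level bounded problems \eqref{P} whose data and smoothing function are definable. No restriction is placed on the cap $v$ in \eqref{cap}. Take
\begin{equation}\label{par}
\beta_k=1-\frac{\alpha}{k}+o\Big(\frac1k\Big),\quad \alpha>\frac32,\qquad
\mu_k=\frac{c}{(k+2)\ln^\gamma(k+2)},\quad c>0,\ \gamma\ge0 .
\end{equation}
Theorem \ref{main} and Section \ref{sec4} give the following results.
\begin{enumerate}[(a)]
\item If $\gamma=0$, then $\F(x^k)-\F(\bar x)\le C/k$ for a lifted stationary accumulation point $\bar x$. For semialgebraic data and every $\gamma\ge0$, the bound is $C\mu_k$.
\item If $\gamma>1$, then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges to a lifted stationary point.
\item With $\sup_k\beta_k<1$, no choice of smoothing parameters guarantees the rate $O(k^{-r})$ for any $r>1/2$. With $1/2<\alpha<3/2$ and $\gamma>1$, both the rate $C\mu_k$ and finite length can fail.
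\end{enumerate}
The constant $C$ depends on the problem and on the run, so (a) is an asymptotic rate and not a uniform complexity bound. As far as we know, (a) and (b) are the first results of this kind for a general class of nonconvex nonsmooth problems with $\beta_k\to1$ and no restart or safeguard. In (b) the stepsizes are summable. A method without extrapolation can then stall at a nonstationary point, and it is the momentum that prevents this.

The main difficulty is that the convex theory uses the vector field $x-x^*$, where $x^*$ is a minimizer. This field is $1$-Lipschitz, and its inner product with any subgradient dominates the objective gap; see \cite{SBC,ADR} for the resulting Lyapunov arguments. We construct a substitute for it at every small energy level of a definable problem (Theorem \ref{euler}). At finitely many points, the substitute is obtained by differentiating definable curves, an idea familiar from \cite{Kur,KMP}. To pass to all points we use the finiteness principle of Fefferman and Shvartsman \cite{FS}, and convex sets of the kind introduced in \cite{Fef}. That principle loses a dimensional factor in the Lipschitz constant, and Lipschitz stratifications \cite{Mos} also extend vector fields only up to a factor. Such a loss would exclude the FISTA coefficients. Theorem \ref{select} removes it by averaging each component of the field at its own scale.

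Section \ref{sec2} collects the preliminaries and proves the selection theorem. Section \ref{sec3} states the algorithm and analyzes its convergence. Section \ref{sec4} contains applications and the examples for (c), and Section \ref{sec5} concludes.

\textbf{Notations.} The Euclidean norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. The closed ball with center $x$ and radius $r$ is $\B(x,r)$, and $\B_r=\B(0,r)$, $\B=\B_1$. We write $\partial$ for the convex subdifferential, $N_\cX$ for the normal cone and $\Lip$ for the Lipschitz constant. The letter $e$ is a small positive parameter. Positive constants $c,C$ may change from line to line.

\section{Preliminaries and main tools}\label{sec2}

Fix a set-valued map $D$ with closed graph such that $\emptyset\ne D(x)\subseteq\partial h(x)$ for all $x$.

\begin{definition}
A point $\bar x\in\cX$ is a \emph{lifted stationary point} of \eqref{P} if
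\[
D(\bar x)\cap\big(\partial f(\bar x)+\partial g(\bar x)+N_\cX(\bar x)\big)\neq\emptyset .
\]
\end{definition}

When $h$ is a maximum of finitely many smooth convex functions, we let $D(x)$ consist of the gradients of the active ones. For \eqref{cap}, this gives the notion used in \cite{BC,ZYLZ}, which goes back to \cite{PRA}. The choice $D=\partial h$ gives the usual DC critical points.

The word \emph{definable} refers to a fixed o-minimal structure on the real field \cite{DM}. The semialgebraic sets form such a structure, and another one contains the exponential function as well. We use the following standard facts from \cite{DM}.
\begin{itemize}
\item Objects described by first-order formulas in definable data are definable. This applies to gradients, subdifferentials, normal cones and suprema.
\item A definable function on $(0,e_0)$ is $C^1$ and monotone near $0$. If it is semialgebraic and tends to $0$, it is $O(e^r)$ for some $r>0$.
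\item A definable family of nonempty sets has a definable selection.
\end{itemize}

\begin{assumption}\label{A1}
The functions $f,g,h$ and the set $\cX$ are definable.
\end{assumption}
\begin{assumption}\label{A2}
The sets $\{x\in\cX:\F(x)\le t\}$, $t\in\R$, are bounded.
\end{assumption}

For $e\in(0,1)$ and $\theta\in(0,1]$, define the truncated order of magnitude
\[
q_e^\theta(r)=\min\Big\{\theta,\ \max\Big\{0,\frac{\ln r}{\ln e}\Big\}\Big\}\quad(r>0),\qquad q_e^\theta(0)=\theta .
\]

\begin{lemma}\label{curve}
Let $a:(0,e_0)\to\R^d$ be bounded and definable, and let $\theta\in(0,1]$ be rational. Then $\|a'\|$ is integrable near $0$. As $e\downarrow0$, we have $ea'(e)\to0$ and
\begin{equation}\label{eq:curve}
e\,a'(e)=q_e^\theta(\|a(e)\|)\,a(e)+o\big(\|a(e)\|+e^\theta\big).
\end{equation}
\end{lemma}

\begin{proof}
The coordinates of $a$ are bounded and monotone near $0$, which gives integrability. The definable function $e\|a'(e)\|$ has a limit in $[0,\infty]$, and integrability forces this limit to be $0$.

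If $a/e^\theta$ is bounded near $0$, apply the fact just proved to $a/e^\theta$. This gives $ea'=\theta a+o(e^\theta)$. Since $q_e^\theta(\|a\|)\to\theta$ in this case, \eqref{eq:curve} follows.

Otherwise $\|a\|/e^\theta\to\infty$. The definable function $e\|a\|'/\|a\|$ has a limit $p\in[-\infty,\infty]$, and $\ln\|a\|/\ln e\to p$ by l'H\^opital's rule. Hence $p\in[0,\theta]$ and $q_e^\theta(\|a\|)\to p$. Applying the first part to $a/\|a\|$ gives $ea'=pa+o(\|a\|)$.
\end{proof}

\begin{lemma}[{\cite[Theorem 1.1]{FS}}]\label{FS}
There is $\Gamma\ge1$, depending only on $n$, with the following property. Let a nonempty compact convex subset of $\R^n$ be assigned to each point of a pseudometric space. If the restriction of this map to every set of at most $2^n$ points has a $1$-Lipschitz selection, then the whole map has a $\Gamma$-Lipschitz selection.
\end{lemma}

The next theorem shows that the factor $\Gamma$ disappears when the finite selections look like dilations at every scale.

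\begin{theorem}\label{select}
There are $M$ and $C$, depending only on $n$, with the following property. Let $R>0$, $\rho,\theta,\eps\in(0,1]$ and $\omega\in[0,\eps]$. Let $q:[0,\infty)\to[0,\theta]$ satisfy
\begin{equation}\label{slow}
|q(r)-q(r')|\le\eps|\ln(r/r')|\qquad(r,r'>0).
\end{equation}
Let $\mathcal C\subseteq\B_{R+1}\times\B_{1/\rho}\times\R$ contain $(x,0,0)$ for every $x\in\B_{R+1}$. Suppose that for every family of at most $M$ triples $(x_i,\xi_i,b_i)\in\mathcal C$ there are vectors $U_i\in\B_\omega$ with
\begin{equation}\label{sys}
\begin{aligned}
|\ip{U_i}{\xi_i}-b_i|&\le\eps,\\
\big\|U_i-U_j-q(\|x_i-x_j\|)(x_i-x_j)\big\|&\le\eps(\|x_i-x_j\|+\rho)
\end{aligned}
\end{equation}
for all $i,j$. Then there is a map $X:\B_R\to\R^n$ such that $\|X\|\le\sqrt n\,\omega$, $\Lip X\le\theta+C\eps$, and
\[
|\ip{X(x)}{\xi}-b|\le C\eps\qquad\text{for all }(x,\xi,b)\in\mathcal C\text{ with }x\in\B_R .
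\]
\end{theorem}

\begin{proof}
All constants in this proof depend only on $n$. Put $\Omega=\B_{R+1}$. Let $\mathcal W$ be the set of $1$-Lipschitz maps $W:\Omega\to\B$ such that $|\ip{W(x)}{\xi}|\le1$ for all $(x,\xi,b)\in\mathcal C$, and let
\[
\Sigma(x)=\{W(x):W\in\mathcal W\}.
\]
This set is convex and symmetric, and it is compact by the Arzel\`a--Ascoli theorem. Constant maps with values in $\B_\rho$ belong to $\mathcal W$. Hence
\begin{equation}\label{Sig}
\B_\rho\subseteq\Sigma(x)\subseteq\B,\qquad \Sigma(y)\subseteq\Sigma(x)+\|x-y\|\B .
\end{equation}
By John's theorem there is a centered ellipsoid $\mathcal E(x)$ with $\mathcal E(x)\subseteq\Sigma(x)\subseteq\sqrt n\,\mathcal E(x)$. Denote its semi-axes by $a_1(x)\ge\dots\ge a_n(x)$ and their orthonormal directions by $p_1(x),\dots,p_n(x)$.

\emph{Step 1. Boundedly many triples determine $\Sigma(x)$ up to a constant.}
Fix $x\in\Omega$. For a finite set $Z=\{(x_i,\xi_i,b_i)\}\subseteq\mathcal C$, let $\Sigma_Z(x)$ be the set of $w\in\B$ for which there are $w_i\in\B$ with
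\[
|\ip{w_i}{\xi_i}|\le1,\qquad\|w_i-w_j\|\le\|x_i-x_j\|,\qquad\|w-w_i\|\le\|x-x_i\| .
\]
These sets are compact, convex and symmetric, and they decrease as $Z$ grows.

Suppose that $w\in\Sigma_Z(x)$ whenever $|Z|\le2^n$. Give $\mathcal C$ the pseudometric induced by the first component, and assign to $(y,\xi,b)$ the set $\{u\in\B:|\ip u\xi|\le1\}$. Adjoin one more point, located at $x$, and assign to it the set $\{w\}$. Lemma \ref{FS} gives a $\Gamma$-Lipschitz selection. This selection depends only on the location, and after division by $\Gamma$ it belongs to $\mathcal W$. Therefore
\[
\bigcap_{|Z|\le2^n}\Sigma_Z(x)\subseteq\Gamma\,\Sigma(x).
\]
For each $i$, the compact convex set $\{w\in\B:\ip w{p_i(x)}\ge2\Gamma\sqrt n\,a_i(x)\}$ misses this intersection. Every $\Sigma_Z(x)$ contains $0$, so by Helly's theorem it already misses the intersection of $n$ of these sets. Let $Z(x)$ be the union of the corresponding sets $Z$ over all $i$, together with $(x,0,0)$. By symmetry,
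\begin{equation}\label{wit}
|Z(x)|\le n^22^n+1,\qquad \Sigma_{Z(x)}(x)\subseteq2\Gamma n\,\Sigma(x).
\end{equation}
We take $M=2(n^22^n+1)$.

\emph{Step 2. A preliminary field.}
Call a family $U_i\in\B_\omega$ satisfying \eqref{sys} a solution. Let $U,U'$ be two solutions on $Z(x)$ and put $w_i=(U_i-U_i')/(2\eps)$. Then
\[
\|w_i\|\le1,\qquad|\ip{w_i}{\xi_i}|\le1,\qquad\|w_i-w_j\|\le\|x_i-x_j\|+\rho .
\]
Define $\widehat w_i$ coordinatewise by $\widehat w_i^{(l)}=\min_j(w_j^{(l)}+\|x_i-x_j\|)$. This family is $\sqrt n$-Lipschitz and $\|\widehat w_i-w_i\|\le\sqrt n\rho$. Since $\|\xi_i\|\le1/\rho$, the value of $\widehat w/(1+\sqrt n)$ at $(x,0,0)$ lies in $\Sigma_{Z(x)}(x)$. By \eqref{Sig} and \eqref{wit}, the values of $U$ and $U'$ at $(x,0,0)$ differ by an element of $C\eps\Sigma(x)$.

For each $x\in\Omega$, choose a solution on $Z(x)$ and let $Y(x)$ be its value at $(x,0,0)$. Compare with a solution on $Z(x)\cup\{(x,\xi,b)\}$, and with a solution on $Z(x)\cup Z(y)$. Using \eqref{sys} and \eqref{Sig}, we obtain
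\begin{gather}
|\ip{Y(x)}\xi-b|\le C\eps\qquad\text{for }(x,\xi,b)\in\mathcal C,\label{Y1}\\
Y(y)-Y(x)-q(\|y-x\|)(y-x)\in C\eps\big(\Sigma(x)+\|y-x\|\B\big)\qquad\text{for }x,y\in\Omega.\label{Y2}
\end{gather}
Now replace $Y(x)$ by the value of $Y$ at the nearest point of a finite $\eps\rho$-net of $\Omega$, breaking ties in a fixed order. By \eqref{Y2} and \eqref{Sig}, this changes $Y(x)$ by an element of $C\eps\Sigma(x)$. So \eqref{Y1} and \eqref{Y2} persist with a larger $C$, and $Y$ is now measurable, with $\|Y\|\le\omega$.

\emph{Step 3. A Lipschitz field of ellipsoids.}
We construct symmetric positive definite matrices $S(x)$ such that
\begin{equation}\label{S}
c\,\Sigma(x)\subseteq S(x)\B\subseteq\Sigma(x),\qquad\|S(x)-S(y)\|_F\le C\|x-y\| .
\end{equation}
For $1\le j\le n$, let
\[
r_j(x)=\min_{\dim A=j-1}\ \max_{w\in\Sigma(x)}\operatorname{dist}(w,A),
\]
where $A$ runs over linear subspaces. By \eqref{Sig}, $r_j$ is $1$-Lipschitz and $r_j\ge\rho$. Moreover $a_j\le r_j\le\sqrt n\,a_j$.

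Put $c_1=1/(8n)$. Choose a maximal set $N_j\subseteq\Omega$ for which the balls $\B(z,c_1r_j(z))$, $z\in N_j$, are disjoint. This set is finite. By maximality and the Lipschitz property of $r_j$, the balls $\B(z,3c_1r_j(z))$ cover $\Omega$. On $\B(z,4c_1r_j(z))$ we have $r_j/r_j(z)\in[1/2,3/2]$. Comparing volumes, we see that each point of $\Omega$ lies in at most $C$ of these larger balls.

For $z\in N_j$ and $i\le j$, choose $W\in\mathcal W$ with $W(z)=r_j(z)p_i(z)/\sqrt n$. Multiply $W$ by a cutoff with values in $[0,1]$ that equals $1$ on $\B(z,3c_1r_j(z))$, vanishes outside $\B(z,4c_1r_j(z))$, and has Lipschitz constant $1/(c_1r_j(z))$. The product is $C$-Lipschitz, because $\|W\|\le2r_j(z)$ on the support of the cutoff.

Let $T(x)$ be the matrix whose columns are the values at $x$ of all these products, over all $j,z,i$. At each point at most $C$ columns are nonzero, and they lie in $\Sigma(x)$. Hence $T$ is $C$-Lipschitz in the Frobenius norm, and the ellipsoid $\mathcal E'(x)=(T(x)T(x)^{\top})^{1/2}\B$ is contained in $C\mathcal E(x)$.

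If $x\in\B(z,3c_1r_j(z))$ with $z\in N_j$, then $j$ columns of $T(x)$ lie within $3c_1r_j(z)$ of $j$ orthogonal vectors of length $r_j(z)/\sqrt n$. The $j$th largest singular value of $T(x)$ is therefore at least $5r_j(z)/(8\sqrt n)\ge c\,a_j(x)$. Thus $\operatorname{vol}\mathcal E'(x)\ge c\operatorname{vol}\mathcal E(x)$. In coordinates in which $\mathcal E(x)$ is the unit ball, the semi-axes of $\mathcal E'(x)$ are at most $C$ and their product is at least $c$. It follows that $\mathcal E'(x)\supseteq c\,\mathcal E(x)$. So $S=C^{-1}(TT^{\top})^{1/2}$ satisfies the inclusions in \eqref{S}.

The Lipschitz bound follows from the Araki--Yamagami inequality \cite{AY}, whose short proof we recall. If symmetric matrices $A,A'$ have orthonormal eigenpairs $(\tau_i,u_i)$ and $(\tau_j',u_j')$, then
\begin{equation}\label{eig}
(\tau_j'-\tau_i)\ip{u_i}{u_j'}=\ip{u_i}{(A'-A)u_j'} .
\end{equation}
Squaring and summing gives $\||A'|-|A|\|_F\le\|A'-A\|_F$. Apply this to $A=\left(\begin{smallmatrix}0&T\\T^{\top}&0\end{smallmatrix}\right)$, for which $(TT^{\top})^{1/2}$ is a diagonal block of $|A|$.

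\emph{Step 4. Averaging each component at its own scale.}
Let $\phi$ be a smooth radial probability density supported in $\B$, and let $\phi_r=r^{-n}\phi(\cdot/r)$. Extend $Y$ by zero and put $Y_r=Y*\phi_r$. For $x\in\B_R$, let $(\tau_i,u_i)$ be orthonormal eigenpairs of $S(x)$, so that $c\rho\le\tau_i\le1$. Define
\[
X(x)=\sum_{i=1}^n\ip{Y_{\tau_i}(x)}{u_i}\,u_i .
\]
This does not depend on the choice of eigenbasis, and $\|X\|\le\sqrt n\,\omega$.

By \eqref{S}, $|\ip w{u_i}|\le C\tau_i$ for $w\in\Sigma(x)$. Let $0<r\le1$ and $y\in\B(x,r)$. From \eqref{Y2}, \eqref{slow} and the inequality $t\ln(r/t)\le r$ we get
\[
\big|\ip{Y(y)-Y(x)-q(r)(y-x)}{u_i}\big|\le C\eps(\tau_i+r).
\]
Convolution with $\phi_r$ preserves affine functions, and the $L^1$ norms of $\partial_r\phi_r$ and $\nabla\phi_r$ are at most $C/r$. Consequently, with $u_i$ held fixed in the derivatives,
\begin{gather}
|\ip{Y_r(x)-Y(x)}{u_i}|\le C\eps(\tau_i+r),\label{m1}\\
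\big|\partial_r\ip{Y_r(x)}{u_i}\big|+\big\|\nabla\ip{Y_r}{u_i}(x)-q(r)u_i\big\|\le C\eps(\tau_i+r)/r .\label{m2}
\end{gather}
By \eqref{m1}, $X(x)-Y(x)\in C\eps S(x)\B\subseteq C\eps\Sigma(x)$. Together with \eqref{Y1}, this gives $|\ip{X(x)}\xi-b|\le C\eps$.

It remains to bound $\Lip X$. Integrate \eqref{m2} when $r\ge\tau_i/2$, and use \eqref{m1} when $r<\tau_i/2$. This yields
\begin{equation}\label{m3}
|\ip{Y_r(x)-Y_{\tau_i}(x)}{u_i}|\le C\eps|r-\tau_i|\qquad(0<r\le1).
\end{equation}
Let $x'\in\B_R$, let $(\tau_j',u_j')$ be orthonormal eigenpairs of $S(x')$, and set $\widehat X=\sum_j\ip{Y_{\tau_j'}(x)}{u_j'}u_j'$. Then
\[
\ip{\widehat X-X(x)}{u_j'}=\sum_i\ip{Y_{\tau_j'}(x)-Y_{\tau_i}(x)}{u_i}\ip{u_i}{u_j'} .
\]
By \eqref{m3}, \eqref{eig} and \eqref{S}, we obtain $\|\widehat X-X(x)\|\le C\eps\|x'-x\|$.

Next apply \eqref{m2} at $x'$ with $r=\tau_j'$. The second derivatives of $Y_{\tau_j'}$ are bounded by $C\rho^{-2}$, so
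\[
\Big\|X(x')-\widehat X-\sum_jq(\tau_j')\ip{x'-x}{u_j'}u_j'\Big\|\le C\eps\|x'-x\|+C\rho^{-2}\|x'-x\|^2 .
\]
Since $0\le q\le\theta$, we conclude that
\[
\|X(x')-X(x)\|\le(\theta+C\eps)\|x'-x\|+C\rho^{-2}\|x'-x\|^2 .
\]
Subdividing the segment $[x,x']$ into arbitrarily short pieces removes the last term.
\end{proof}

\section{The SPGE algorithm without restart and its convergence analysis}\label{sec3}

We use smoothing functions as in \cite{BC,ZYLZ}. The conditions are imposed on all of $\R^n$, since extrapolated points may leave $\cX$.

\begin{definition}\label{smooth}
A function $\tf:\R^n\times[0,\bar\mu]\to\R$ is a \emph{smoothing function} of $f$ if $\tf(\cdot,0)=f$ and there are $\widetilde L,\kappa>0$ such that
\begin{enumerate}[(i)]
\item for $\mu>0$, the function $\tf(\cdot,\mu)$ is convex and its gradient $\nabla\tf(\cdot,\mu)$ is $\widetilde L/\mu$-Lipschitz;
\item $|\tf(x,\mu)-\tf(x,\mu')|\le\kappa|\mu-\mu'|$ for all $x,\mu,\mu'$.
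\end{enumerate}
\end{definition}

By convexity and (ii), $\nabla\tf$ is bounded on bounded sets, uniformly in $\mu$. For the same reason, every limit of $\nabla\tf(y,\mu)$ as $y\to x$ and $\mu\downarrow0$ lies in $\partial f(x)$.

\begin{algo}[SPGE without restart]\label{alg}
Take $L>\widetilde L$, a nonincreasing sequence $\mu_k\in(0,\bar\mu]$, coefficients $\beta_k\in[0,1]$, and $x^{-1}=x^0\in\cX$. Put $s_k=\mu_k/L$. For $k=0,1,\dots$:

\textbf{Step 1.} Choose $\eta^k\in D(x^k)$ and set $y^k=x^k+\beta_k(x^k-x^{k-1})$.

\textbf{Step 2.} Compute
\[
x^{k+1}=\argmin_{x\in\cX}\Big\{g(x)+\ip{\nabla\tf(y^k,\mu_k)-\eta^k}{x}+\frac1{2s_k}\|x-y^k\|^2\Big\}.
\]
\end{algo}

For \eqref{cap} on a box, this is the closed-form update of \cite{ZYLZ}. Only the parameters differ. In particular, $\mu_k$ is prescribed rather than updated by a descent test.

\begin{assumption}\label{A3}
The function $\tf$ is definable, and for some $\alpha>3/2$,
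\[
\beta_k=1-\frac\alpha k+o\Big(\frac1k\Big),\qquad \frac{\mu_k}{\mu_{k-1}}=1-\frac1k+o\Big(\frac1k\Big).
\]
\end{assumption}

The parameters \eqref{par} satisfy these conditions. The condition on $\mu_k$ implies that
\begin{equation}\label{reg}
\mu_k=k^{-1+o(1)},\qquad \frac{k\mu_k}{N\mu_N}\to1\quad\text{uniformly for }N-1\le k\le2N\text{ as }N\to\infty .
\end{equation}
We say that \emph{the data are semialgebraic} if $\tf,g,h$ and $\cX$ are.

\begin{remark}
The FISTA coefficients have $\alpha=3$. The s-FISTA coefficients used in \cite{ZYLZ} are $\beta_k=(t_{k-1}-1)/t_k$, where $t_{-1}=1$, $\mu_{-1}=\mu_0$ and
\[
t_k=\tfrac12\Big(1+\sqrt{1+4t_{k-1}^2\mu_{k-1}/\mu_k}\Big).
\]
They have $\alpha=2$. Indeed, $t_k\to\infty$ and $t_{k-1}\sqrt{\mu_{k-1}}=t_k\sqrt{\mu_k}\sqrt{1-1/t_k}$. So the increments of $t_k\sqrt{\mu_k}$ are asymptotic to $\sqrt{\mu_k}/2$, as are those of $k\sqrt{\mu_k}$. Hence $t_k/k\to1$, and
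\[
\beta_k=\sqrt{(1-1/t_k)\mu_k/\mu_{k-1}}-1/t_k=1-2/k+o(1/k).
\]
\end{remark}

Assumptions \ref{A1}--\ref{A3} are in force for the rest of this section. Put $d^k=x^k-x^{k-1}$, and define the proximal residual $G^k=(y^k-x^{k+1})/s_k$. The optimality condition in Step 2 gives
\begin{equation}\label{opt}
d^{k+1}=\beta_kd^k-s_kG^k,\qquad G^k\in\nabla\tf(y^k,\mu_k)+\partial g(x^{k+1})+N_\cX(x^{k+1})-\eta^k .
\end{equation}
With $\widetilde\F(x,\mu)=\tf(x,\mu)+g(x)-h(x)$, introduce for $k\ge1$ the auxiliary sequences
\[
K_k=\frac{\|d^k\|^2}{2s_{k-1}},\qquad H_k=\widetilde\F(x^k,\mu_{k-1})+\kappa\mu_{k-1}+K_k .
\]
The following lemma is the descent estimate of \cite{WCP,ZYLZ}, with the residual term retained.

\begin{lemma}\label{descent}
Let $a=2\alpha-1>2$ and $c_0=(1-\widetilde L/L)/2$. Then
\begin{equation}\label{en}
H_{k+1}\le H_k-\Big(1-\beta_k^2\frac{\mu_{k-1}}{\mu_k}\Big)K_k-c_0s_k\|G^k\|^2,\qquad 1-\beta_k^2\frac{\mu_{k-1}}{\mu_k}=\frac{a+o(1)}k .
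\end{equation}
The sequences $\{x^k\}$ and $\{y^k\}$ are bounded, and $H_k$ is eventually nonincreasing, with a finite limit $\zeta$.
\end{lemma}

\begin{proof}
The point $x^{k+1}$ minimizes over $\cX$ the $1/s_k$-strongly convex function
\[
Q(x)=\tf(y^k,\mu_k)+\ip{\nabla\tf(y^k,\mu_k)}{x-y^k}+g(x)-h(x^k)-\ip{\eta^k}{x-x^k}+\frac{\|x-y^k\|^2}{2s_k}.
\]
Thus $Q(x^{k+1})+K_{k+1}\le Q(x^k)$. By the convexity of $\tf(\cdot,\mu_k)$,
\[
Q(x^k)\le\widetilde\F(x^k,\mu_k)+\beta_k^2\frac{\mu_{k-1}}{\mu_k}K_k .
\]
By the Lipschitz continuity of its gradient and the convexity of $h$,
\[
Q(x^{k+1})\ge\widetilde\F(x^{k+1},\mu_k)+c_0s_k\|G^k\|^2 .
\]
Definition \ref{smooth}(ii) gives $\widetilde\F(x^k,\mu_k)+\kappa\mu_k\le\widetilde\F(x^k,\mu_{k-1})+\kappa\mu_{k-1}$, and \eqref{en} follows. Since $H_k\ge\F(x^k)$, the remaining claims follow from Assumption \ref{A2} and the continuity of $\F$.
\end{proof}

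From now on, put $E_k=H_k-\zeta$ and $V=\F-\zeta$, and fix $R$ such that all $x^k$ and $y^k$ lie in $\B_R$. For large $k$, the sequence $E_k$ decreases to $0$, and
\begin{equation}\label{VE}
E_k-K_k-2\kappa\mu_{k-1}\le V(x^k)\le E_k-K_k .
\end{equation}
The middle term of \eqref{en} dissipates only $K_k$. To get a rate, we must show that $K_k$ is on average a definite fraction of $E_k$. The next theorem provides the vector field for this purpose.

By a \emph{modulus} we mean a nondecreasing function $\omega\ge0$ on an interval $[0,e_0]$ such that $\int_0^{e_0}\omega(e)e^{-1}\,de<\infty$. When the data are semialgebraic, we also require $\omega(e)=O(e^r)$ for some $r>0$.

\begin{theorem}\label{euler}
Let $\theta\in(0,1]$ be rational and let $\eps>0$. There are $\eps_1>0$ and a modulus $\omega$ such that, for every sufficiently small $e>0$, there is a map $X_e:\B_R\to\R^n$ with $\|X_e\|\le\omega(e)$, $\Lip X_e\le\theta+\eps$ and
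\begin{equation}\label{eul}
\ip{X_e(x)}G\ge V(x)-\eps\big(e+|V(x)|+e^\theta\min\{1,\|G\|\}\big)
\end{equation}
whenever $x\in\cX\cap\B_R$, $y,z\in\B_R$ and $\mu\in(0,\bar\mu]$ satisfy
\begin{equation}\label{adm}
\begin{gathered}
V(x)\le e,\qquad \mu+\|y-x\|+\|z-x\|\le\eps_1(e+|V(x)|),\\
G\in\nabla\tf(y,\mu)+\partial g(x)+N_\cX(x)-\partial h(z).
\end{gathered}
\end{equation}
\end{theorem}

\begin{proof}
We take $\eps_1=1/l$, with a large integer $l$ to be fixed at the end. The constants below do not depend on $l$, on $e$, or on the curves considered.

\emph{Step 1. An identity along curves.}
Let $x,y,z,\mu,G$ be definable functions of $e$ satisfying \eqref{adm} for all small $e$. Write $G=\nabla\tf(y,\mu)+u-\eta$, where $u\in\partial g(x)+N_\cX(x)$ and $\eta\in\partial h(z)$. Put $m=e+|V(x)|$, and let a dot denote the operator $e\,d/de$.

For fixed $e$, the function $t\mapsto g(x(t))-\ip{u(e)}{x(t)}$ has a minimum at $t=e$. So the derivative of $g(x)$ is $\ip u{x'}$, and likewise the derivative of $h(z)$ is $\ip\eta{z'}$. Let $A=\tf(y,\mu)+g(x)-h(z)-\zeta$. By Definition \ref{smooth}(ii),
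\[
\big|\dot A-\ip{\nabla\tf(y,\mu)}{\dot y}-\ip u{\dot x}+\ip\eta{\dot z}\big|\le\kappa|\dot\mu| .
\]
Each of $\mu$, $y-x$, $z-x$ and $A-V(x)$ has norm at most $C\eps_1m$. By \eqref{eq:curve} with exponent $1$, the same is true of their dotted versions for small $e$, with a larger $C$. Since $\nabla\tf(y,\mu)$ and $\eta$ are bounded, $\ip G{\dot x}$ differs from $e\frac{d}{de}V(x)$ by at most $C\eps_1m$. One more application of \eqref{eq:curve}, to $V(x)$, gives
\begin{equation}\label{along}
\big|\ip G{\dot x}-q_e^1(|V(x)|)V(x)\big|\le C\eps_1m\qquad\text{for all small }e .
\end{equation}

\emph{Step 2. Finite families.}
The function $q_e^\theta$ need not be definable. However, it differs by at most $\eps_1$ from the semialgebraic function
\[
\widehat q_e^{\,\theta}(r)=\min\Big\{\theta,\ \tfrac1l\,\#\{1\le j\le l:\ r^l\le e^j\}\Big\}.
\]
Put $\rho=e^\theta$. Let $\mathcal C_e$ consist of the triples $(x,0,0)$ with $x\in\B_{R+1}$ and, for all data satisfying \eqref{adm}, the triples
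\[
\Big(x,\ \frac Gw,\ \frac{\widehat q_e^{\,1}(|V(x)|)V(x)}w\Big),\qquad w=e+|V(x)|+\rho\|G\| .
\]
This is a definable family, and $\|G/w\|\le1/\rho$.

Let $M$ be the number in Theorem \ref{select}. For an $M$-tuple in $\mathcal C_e$, consider the system \eqref{sys} with $q=\widehat q_e^{\,\theta}$ and with $C_1\eps_1$ in place of $\eps$, where $C_1\ge1$ is a large constant. If the tuple depends definably on $e$, then $U_i=\dot x_i$ solves this system for all small $e$. Indeed, the underlying data in \eqref{adm} can be chosen definably, so \eqref{along} gives the first inequality. The second is \eqref{eq:curve} applied to $x_i-x_j$.

Define the cost of a tuple as the minimum of $1$ and the least value of $\max_i\|U_i\|$ over the solutions. The cost is $1$ if there is no solution. Let $\omega_0(e)$ be the supremum of the costs of all $M$-tuples in $\mathcal C_e$. This function is definable, and we can definably choose a tuple with cost at least $\omega_0(e)/2$. For this tuple and all small $e$,
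\[
\omega_0(e)\le2e\max_i\|x_i'(e)\| .
\]
By Lemma \ref{curve}, $\omega_0(e)\to0$ and $\omega_0(e)/e$ is integrable near $0$. In particular, for small $e$, \emph{every} $M$-tuple in $\mathcal C_e$ has a solution in $\B_{\omega_0(e)}$.

\emph{Step 3. The global field.}
These solutions satisfy \eqref{sys} with $q=q_e^\theta$ and tolerance $2C_1\eps_1$. For small $e$, this tolerance exceeds $\omega_0(e)$ and $1/\ln(1/e)$, so \eqref{slow} holds too. Theorem \ref{select} gives a map $X$ with $\|X\|\le\sqrt n\,\omega_0(e)$ and $\Lip X\le\theta+C\eps_1$. Moreover $\widehat q_e^{\,1}(|t|)\,t\ge t$ for every $t\le e$. Hence, under \eqref{adm},
\[
\ip{X(x)}G\ge V(x)-C_2\eps_1\big(e+|V(x)|+\rho\|G\|\big).
\]
Fix a ball $\B(x_c,r_c)\subseteq\cX$ with $r_c>0$. Every $p\in N_\cX(x)$ satisfies $\ip p{x-x_c}\ge r_c\|p\|$, and $G$ is within a bounded distance of $N_\cX(x)$. Therefore
\[
\|G\|-\ip G{x-x_c}/r_c\le C\min\{1,\|G\|\}.
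\]
Set $X_e(x)=X(x)+C_2\eps_1\rho\,(x-x_c)/r_c$. For $l$ large enough, this map satisfies \eqref{eul} and $\Lip X_e\le\theta+\eps$. It is bounded by $\omega(e)=\sqrt n\,\omega_0(e)+Ce^\theta$. This positive definable function tends to $0$, so it is increasing near $0$. With $\omega(0)=0$, it is a modulus.
\end{proof}

\begin{remark}
If $V(x)=e$, then \eqref{eul} implies $(\omega(e)+\eps e^\theta)\|G\|\ge(1-2\eps)e$. This is an inequality of K-L type \cite{Kur,BDLS}. The additional information in Theorem \ref{euler} is the Lipschitz bound on the certifying field.
\end{remark}

We now show that the energy contracts over blocks of iterations unless it is already small. Put $T_k=k\sqrt{\mu_k}$, so that $T_k=k^{1/2+o(1)}$.

\begin{lemma}\label{block}
Let $\theta\in(1/2,1]$ be rational and let $0<\nu<a/(1+2\theta)$. If $\theta<1$, assume also that $E_k=O(k^{-r})$ for some $r>0$. Then there are $\delta\in(0,1)$ with $\nu\delta<1$, a constant $C$ and a modulus $\omega$ with the following property. For every large $N$ and $N'=N+\lfloor\delta N\rfloor$, at least one of these inequalities holds:
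\[
\text{\rm(A)}\ \ E_{N'}\le(1-\nu\delta)E_N,\qquad
\text{\rm(B)}\ \ E_N\le C\mu_N,\qquad
\text{\rm(C)}\ \ T_N\sqrt{E_N}\le C\omega(E_N).
\]
\end{lemma}

\begin{proof}
Put $\bar c=\nu(1+\delta)/a$. Since $(1+2\theta)\nu/a<1$, we can choose $\delta$ and $\eps\in(0,1/4)$ so small that
\begin{equation}\label{choice}
(1-2\eps)(1-\nu\delta-2\eps)>(1+2\theta+3\eps)\bar c+\eps .
\end{equation}
Take $\omega$ from Theorem \ref{euler}. If the lemma fails, there is a sequence $N\to\infty$ along which $e=E_N$ is positive and
\begin{equation}\label{contra}
E_{N'}>(1-\nu\delta)e,\qquad\mu_N=o(e),\qquad\omega(e)=o(T_N\sqrt e).
\end{equation}
All limits below are taken along this sequence, uniformly for $N\le k<N'$. Put $J=N'-N$ and $X=X_e$. Summing \eqref{en} gives
\begin{equation}\label{sums}
\sum_{k=N}^{N'-1}K_k\le(\bar c+o(1))Je,\qquad\sum_{k=N}^{N'-1}\|G^k\|^2\le\frac{Ce}{\mu_N}.
\end{equation}

We first check \eqref{adm} for $(x,y,z,\mu,G)=(x^{k+1},y^k,x^k,\mu_k,G^k)$. By \eqref{VE}, $V(x^{k+1})\le e$ and $K_{k+1}\le m:=e+|V(x^{k+1})|$. By \eqref{en}, $c_0s_k\|G^k\|^2\le e$. Since $s_k=o(e)$, we get
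\[
\|x^{k+1}-x^k\|\le\sqrt{2s_km}=o(m),\qquad\|x^{k+1}-y^k\|\le\sqrt{s_ke/c_0}=o(m).
\]
Together with \eqref{opt}, this gives \eqref{adm} for large $N$. By \eqref{VE} and \eqref{contra}, we also have
\[
V(x^{k+1})\ge(1-\nu\delta-o(1))e-K_{k+1},\qquad|V(x^{k+1})|\le e+K_{k+1}.
\]
Hence \eqref{eul} yields
\begin{equation}\label{low}
\ip{X(x^{k+1})}{G^k}\ge(1-\nu\delta-2\eps-o(1))e-(1+\eps)K_{k+1}-\eps e^\theta\min\{1,\|G^k\|\}.
\end{equation}
For large $N$, the last term satisfies
\begin{equation}\label{slack}
\sum_{k=N}^{N'-1}e^\theta\min\{1,\|G^k\|\}\le Je .
\end{equation}
This is clear if $\theta=1$. If $\theta<1$, then \eqref{sums} and the Cauchy--Schwarz inequality bound the sum by $CJe\cdot e^{\theta-1/2}(J\mu_N)^{-1/2}$. This is $o(Je)$, since $e=O(N^{-r})$ and $J\mu_N=N^{o(1)}$.

Next put $P_k=\ip{X(x^k)}{d^k}/s_{k-1}$ and $\pi_k=\beta_ks_{k-1}/s_k=1+O(1/N)$. By \eqref{opt},
\begin{align}
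\ip{X(x^{k+1})}{G^k}&=\pi_kP_k-P_{k+1}+\frac{\beta_k}{s_k}\ip{X(x^{k+1})-X(x^k)}{d^k}\notag\\
&\le\pi_kP_k-P_{k+1}+(\theta+\eps)(K_k+K_{k+1}),\label{up}
\end{align}
where we used $\Lip X\le\theta+\eps$ and $\beta_k^2\le s_k/s_{k-1}$. By \eqref{contra} and \eqref{reg},
\[
|P_k|\le\omega(e)\sqrt{2K_k/s_{k-1}}=o\big(N(e+K_k)\big).
\]
By \eqref{sums}, there are integers $k_1\in[N,N+\eps J]$ and $k_2\in[N'-\eps J,N')$ with $K_{k_1},K_{k_2}\le Ce/\eps$. It follows that
\[
\sum_{k=k_1}^{k_2-1}(\pi_kP_k-P_{k+1})=P_{k_1}-P_{k_2}+\sum_{k=k_1}^{k_2-1}(\pi_k-1)P_k=o(Je).
\]
Sum \eqref{low} and \eqref{up} over $k_1\le k<k_2$, a range of at least $(1-2\eps)J$ indices. Use \eqref{sums} and \eqref{slack}, divide by $Je$ and let $N\to\infty$. The result is
\[
(1-2\eps)(1-\nu\delta-2\eps)\le(1+2\theta+3\eps)\bar c+\eps,
\]
which contradicts \eqref{choice}.
\end{proof}

\begin{theorem}\label{main}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. Let $\{x^k\}$ be generated by Algorithm \ref{alg}, and let $\zeta=\lim_kH_k$.
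\begin{enumerate}[\rm(i)]
\item There are a constant $C$ and a sequence $\Delta_k=\mu_k+o\big(1/(k^2\mu_k)\big)$ such that, for all large $k$,
\[
\F(x^k)-\zeta\le C\Delta_k,\qquad
\frac1k\sum_{i=k}^{2k-1}|\F(x^i)-\zeta|\le C\Delta_k,\qquad
\min_{k\le i<2k}\|G^i\|^2\le\frac{C\Delta_k}{k\mu_k}.
\]
If the data are semialgebraic, one can take $\Delta_k=\mu_k$.
\item Some accumulation point $\bar x$ of $\{x^k\}$ is a lifted stationary point of \eqref{P} with $\F(\bar x)=\zeta$.
\item If $\sum_k\mu_k<\infty$, then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k\to\bar x$.
\end{enumerate}
In particular, for semialgebraic data and the parameters \eqref{par} with $\gamma>1$, the iterates converge with finite length to a lifted stationary point $\bar x$, and for all $k\ge2$,
\[
\F(x^k)-\F(\bar x)\le\frac{C}{k\ln^\gamma k},\qquad\min_{k\le i<2k}\|G^i\|^2\le\frac Ck .
\]
\end{theorem}

\begin{proof}
We apply Lemma \ref{block} twice. Each time, we start from a large $N_0$ and put $N_{j+1}=N_j+\lfloor\delta N_j\rfloor$, so that $N_{j+1}/N_j\to1+\delta$. Since $\omega(E_N)\to0$, alternative (C) implies for large $N$ that
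\begin{equation}\label{altC}
E_N\le T_N^{-2},\qquad\text{and hence}\qquad T_N\sqrt{E_N}\le C\omega(T_N^{-2}).
\end{equation}

First take $\theta=1$ and $\nu=2/3<a/3$. By \eqref{reg} and \eqref{altC}, each of (B) and (C) gives $E_N\le N^{-1/2}$ for large $N$. Thus
\[
E_{N_{j+1}}\le\max\{(1-\nu\delta)E_{N_j},\,N_j^{-1/2}\}.
\]
So $E_{N_j}$ decays geometrically in $j$. By monotonicity, $E_k=O(k^{-r})$ for some $r>0$.

Since $a>2$, we may now take $\nu=1$ and a rational $\theta\in(1/2,1)$ with $1+2\theta<a$. With the corresponding $\delta$, $\omega$ and $N_j$, set
\[
\ell_j=T_{N_j}\sqrt{E_{N_j}},\qquad b_j=N_j\mu_{N_j},\qquad w_j=\omega(T_{N_j}^{-2}).
\]
By \eqref{reg}, $b_{j+1}/b_j\to1$ and $T_{N_{j+1}}^2/T_{N_j}^2\to1+\delta$. The second limit and the definition of a modulus give $\sum_jw_j<\infty$.

Fix $\chi\in(\sqrt{1-\delta^2},1)$. For large $j$, alternative (A) gives $\ell_{j+1}\le\chi\ell_j$. Alternative (B) gives $\ell_j\le Cb_j$, and (C) gives $\ell_j\le Cw_j$ by \eqref{altC}. In every case $\ell_{j+1}\le2\ell_j$. Therefore
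\begin{equation}\label{rec}
\ell_{j+1}\le\chi\ell_j+C(b_j+w_j)\qquad\text{for all large }j .
\end{equation}

(i) Since $b_{j+1}/b_j\to1$ and $w_j\to0$, iterating \eqref{rec} gives $\ell_j\le Cb_j+o(1)$. For semialgebraic data, $w_j$ is bounded by a negative power of $N_j$, while $b_j=N_j^{o(1)}$. In that case $w_j=o(b_j)$ and $\ell_j\le Cb_j$. By \eqref{reg} and the monotonicity of $E_k$, we obtain $E_k\le C\Delta_k$, with $\Delta_k\ge\mu_k$ of the stated form. Summing \eqref{en} then gives
\begin{equation}\label{tail}
\sum_{i=k}^{2k}K_i\le CkE_k,\qquad\sum_{i=k}^{2k}\|G^i\|^2\le\frac{CE_k}{\mu_k}.
\end{equation}
The three estimates follow from \eqref{VE} and \eqref{tail}.

(ii) We have $\Delta_k=k^{-1+o(1)}$. By \eqref{tail}, there is a subsequence along which $\|G^i\|^2+K_{i+1}\to0$. Pass to a further subsequence along which $x^{i+1}$, $\eta^i$ and $\nabla\tf(y^i,\mu_i)$ converge, to $\bar x$, $\bar\eta$ and $\bar p$ respectively. Then $x^i$ and $y^i$ also tend to $\bar x$, so $\bar\eta\in D(\bar x)$ and $\bar p\in\partial f(\bar x)$. The map $\partial g+N_\cX$ has closed graph, and \eqref{opt} gives $\bar\eta-\bar p\in\partial g(\bar x)+N_\cX(\bar x)$. Thus $\bar x$ is lifted stationary. By \eqref{VE}, $\F(\bar x)=\zeta$.

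(iii) If $\sum_k\mu_k<\infty$, then $\sum_jb_j<\infty$ by \eqref{reg}, and \eqref{rec} gives $\sum_j\ell_j<\infty$. By the Cauchy--Schwarz inequality and \eqref{tail},
\[
\sum_{k=N_j}^{N_{j+1}-1}\|d^k\|\le C\Big(N_j\mu_{N_j}\sum_{k=N_j}^{2N_j}K_k\Big)^{1/2}\le C\ell_j .
\]
Hence the sequence has finite length. Its limit must be the accumulation point found in (ii).
\end{proof}

\section{Examples}\label{sec4}

The examples in this section are analytic, and no numerical experiments are reported. The first concerns the test problems of \cite{ZYLZ}. The other two show in what sense Theorem \ref{main} is sharp. We smooth $|t|$ by the Huber function, which equals $t^2/(2\mu)+\mu/2$ for $|t|\le\mu$ and $|t|$ otherwise.

\begin{example}[Sparse regression]
Let $\cX$ be a bounded box with nonempty interior. For $f(x)=\frac1m\|Ax-b\|_1$, problem \eqref{cap} has semialgebraic data, for all $A$, $b$, $\lambda$ and $v$.

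The censored regression loss $\frac1m\sum_i|\max\{A_ix-c_i,0\}-b_i|$, with $b_i\ge0$, is nonconvex in general. It therefore lies outside the hypotheses of \cite{ZYLZ}. However,
\[
|\max\{t,0\}-b_i|=|t-b_i|-\max\{-t,0\}.
\]
Placing the first terms in $f$ and the second in $h$, we again obtain a semialgebraic instance of \eqref{P}.

In both cases Step 2 has a closed form. With unrestarted FISTA or s-FISTA coefficients and $\gamma>1$, the iterates converge with finite length to a lifted stationary point, with the objective bound $C/(k\ln^\gamma k)$. The same holds for the SCAD and MCP penalties, since each is a multiple of $\|x\|_1$ minus a convex semialgebraic function.
\end{example}

\begin{example}[Bounded extrapolation does not reach the accelerated order]
Fix $\bar\beta\in[0,1)$ and $r\in(1/2,1)$. Choose an integer $p\ge2$ with $(1-r)p/(p-1)<r$. Let $\cX=\R^2$, $g=h=0$ and
\[
f(w,u)=|w|+w/2+\psi(u),
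\]
where $\psi$ is the $C^1$ function that equals $u^{2p}/(2p)$ on $[-1,1]$ and is affine on each remaining half-line. The only stationary value is $\min\F=0$. Smooth only $|w|$, and take $\bar\mu=1/(2p)$ and $L>\widetilde L=1$. Put $\eps=(1-\bar\beta)/2$ and $x^0=(0,\eps)$.

We claim that $\F(x^k)$ is not $O(k^{-r})$ for any sequences $\beta_k\in[0,\bar\beta]$ and $\mu_k\in(0,\bar\mu]$. This includes fixed restarts and adaptively chosen smoothing parameters.

Suppose otherwise, and write $x^k=(w_k,u_k)$. Since $\F\ge|w|/2$, both $w_k$ and the first coordinate $\widehat w_k$ of $y^k$ are $O(k^{-r})$. If $\mu_k>4|\widehat w_k|$, the first component of $\nabla\tf(y^k,\mu_k)$ is at least $1/4$, and so $\mu_k\le4L|w_{k+1}-\widehat w_k|$. In either case, $\mu_k=O(k^{-r})$.

Put $\delta_k=u_{k-1}-u_k$. We show by induction that $0<u_k\le\eps$ and $0\le\delta_k\le\eps u_k$. These bounds hold for $k=0$. If they hold for $k$, then
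\[
0\le\delta_{k+1}\le\bar\beta\delta_k+s_ku_k^{2p-1}\le(\bar\beta\eps+\eps^2)u_k=\eps(1-\eps)u_k .
\]
Hence $u_{k+1}\ge(1-\eps)u_k$, and the bounds hold for $k+1$.

The numbers $z_k=u_k-\bar\beta\delta_k/(1-\bar\beta)$ therefore satisfy
\[
u_k/2\le z_k\le u_k,\qquad z_{k+1}\ge u_k/4,\qquad z_k-z_{k+1}\le s_ku_k^{2p-1}/(1-\bar\beta).
\]
By the convexity of $z^{2-2p}$, we get $z_{k+1}^{2-2p}-z_k^{2-2p}\le Cs_k$. Summing gives $z_k^{2-2p}\le Ck^{1-r}$. Thus $\F(x^k)\ge ck^{-(1-r)p/(p-1)}$, contrary to the choice of $p$.

The argument for the first coordinate also applies under Assumption \ref{A3}, where it shows that $\F(x^k)$ is not $o(\mu_k)$. So the order $\mu_k$ in Theorem \ref{main}(i) cannot be improved.
\end{example}

\begin{example}[The threshold $3/2$]
Let $\cX=\R$, $g=h=0$ and $\tf(x,\mu)=f(x)=x^2/2$, with $\bar\mu=\widetilde L=1<L$ and $x^0\ne0$. Take $\mu_k$ as in \eqref{par} with $\gamma>1$, but let $\beta_k=k/(k+\alpha)$ with $1/2<\alpha<3/2$.

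Put $b=\alpha-1/2\in(0,1)$, $u_k=d^k/\sqrt{s_{k-1}}$ and $Q_k=(x^k)^2+u_k^2$. We have $x^1\ne0$. For $k\ge1$, the linear map $(x^k,d^k)\mapsto(x^{k+1},d^{k+1})$ has determinant $(1-s_k)\beta_k>0$. Hence $Q_k>0$. Since $s_k=o(1/k)$, the iteration reads
\[
u_{k+1}=\Big(1-\frac{b+o(1)}k\Big)u_k-\sqrt{s_k}\,x^k,\qquad x^{k+1}=x^k+\sqrt{s_k}\,u_{k+1}.
\]
Expanding gives
\begin{align}
Q_{k+1}-Q_k&=-2bu_k^2/k+o(Q_k/k),\notag\\
x^{k+1}u_{k+1}-x^ku_k&=\sqrt{s_k}\,\big(u_k^2-(x^k)^2\big)+O(Q_k/k).\label{vir}
\end{align}
The quantity $\widehat Q_k=Q_k+b\,x^ku_k/(k\sqrt{s_k})$ is asymptotic to $Q_k$, and it satisfies
\[
\widehat Q_{k+1}=\Big(1-\frac{b+o(1)}k\Big)\widehat Q_k .
\]
Therefore $Q_k=k^{-b+o(1)}$, and $Q_k$ is comparable to $Q_N$ for $N\le k\le2N$.

Sum \eqref{vir} over $N\le k<2N$. The sums $\sum\sqrt{s_k}\,u_k^2$ and $\sum\sqrt{s_k}\,(x^k)^2$ differ by $O(Q_N)$, while their total is comparable to $T_NQ_N$. For large $N$, each of them is thus at least $cT_NQ_N$. It follows that
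\[
\max_{N\le k<2N}\F(x^k)\ge cQ_N=N^{-b+o(1)},\qquad
\sum_{k=N}^{2N-1}|d^k|\ge cT_N\sqrt{Q_N}=N^{(1-b)/2+o(1)} .
\]
So the objective error is not $O(1/k)$, and the iterates have infinite length.
\end{example}

\section{Conclusion}\label{sec5}

For level bounded definable DC problems with a definable convex smoothing function, SPGE needs no restart. With extrapolation coefficients $1-\alpha/k+o(1/k)$, $\alpha>3/2$, and the smoothing parameters \eqref{par} with $\gamma>1$, its iterates converge with finite length to a lifted stationary point. For semialgebraic data, the objective exceeds its limit by at most $C/(k\ln^\gamma k)$, whereas extrapolation bounded away from $1$ cannot guarantee any exponent above $1/2$.

Our constants are not explicit. We have not decided the endpoint $\alpha=3/2$, or the convergence of the whole sequence when the smoothing parameters are not summable.

\end{document}
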